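\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,geometry}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mk}{\mathrm{m}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Aggregated GARCH: News Impact Curves and the Inheritance of Asymmetry under High Persistence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sum of GARCH processes is in general not a GARCH process, and the weak GARCH theory of such sums does not describe their news impact curve (NIC). We determine this curve in the persistent limit, where stable components have NICs of fixed shape, and ARCH coefficients and rates of mean reversion of order $\eps\to0$. For regular innovation densities with all moments, the conditional variance of the sum given its own past follows an explicit GARCH recursion up to an error $O(\eps)$, against variance fluctuations of order $\sqrt\eps$. For Gaussian innovations, $n$ observations of the sum merge in total variation with the strong GARCH process generated by this recursion when $n\eps^2\to0$. Outside a degenerate case, the two separate when $n\eps^2\to\infty$. We also find the limit of the quasi maximum likelihood estimator of the Two-Slope A-GARCH model fitted to the sum. In a Gaussian market model, this decides whether the location and the tilt of an asset's NIC are proportional to its correlation $\rho$ with the market, as recently proposed. At interior limit points the tilt has the proposed sign, but the two are not both linear. With independent symmetric GARCH noise, they are of order $\rho^3$ and $\rho^5$ as $\rho\to0$. When the noise shares the volatility of the market, the orders are $\rho$ and $\rho^3$.
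\end{abstract}

\section{Introduction}
The news impact curve (NIC) of Engle and Ng (1993) describes how today's return moves tomorrow's conditional variance. The returns for which it is estimated are usually sums. An index is a sum of stocks, and a stock is the sum of a market part and an idiosyncratic part. This raises a basic question. If the parts follow GARCH models with given NICs, what is the NIC of the sum, and what does an asymmetric GARCH model estimate when it is fitted to the sum?

Frederiksen and Vilandt (2026), henceforth FV, give the question a concrete form. They develop the likelihood theory of the Two-Slope A-GARCH (TS-AGARCH) model, whose NIC is
\begin{equation}\label{eq:ts}
 f(x)=\omega+\big(\alpha_1\I(x\ge\gamma)+\alpha_2\I(x<\gamma)\big)(x-\gamma)^2 .
\end{equation}
Its asymmetry is measured by the \emph{location} $\gamma$ and the \emph{tilt} $\lambda=(\alpha_2-\alpha_1)/(\alpha_2+\alpha_1)$. The GJR model has $\gamma=0$ and the A-GARCH has $\lambda=0$. For an asset with correlation $\rho$ with a TS-AGARCH market, and with returns in units of their standard deviation, Section 6.2 of FV proposes the rule
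\begin{equation}\label{eq:rule}
 \gamma=\rho\,\gamma_\mk,\qquad \lambda=\rho\,\lambda_\mk ,
\end{equation}
where $\mk$ refers to the market. They derive it for $\rho=\pm1$, expect it to extend to idiosyncratic noise that is small or symmetric, and compare it with estimates for some 400 assets. For $|\rho|<1$ their theory does not apply. The variance of the asset is then driven by shocks that cannot be recovered from its returns, and its conditional variance solves a nonlinear filtering problem.\smallskip

In this paper, we solve the aggregation problem in the persistent limit. Each component has variance recursion $\sigma_{t+1}^2=(1-\eps r)\sigma_t^2+\eps g(x_t)$, where $r$ and the curve $g$ are fixed and $\eps\to0$. The curves need only be positive, of at most quadratic growth, and stable; they may be discontinuous. The innovations have smooth densities and all moments, and satisfy a growth condition on conditional moments. In this limit the variances fluctuate by $O(\sqrt\eps)$ around their means.

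Our main result, Theorem \ref{thm:main}, shows that the conditional variance of the sum given its own past is within $O(\eps)$ of an explicit GARCH recursion. The NIC of this recursion is the conditional expectation of the components' NICs given the observed return, plus a multiple of the score that is determined by a Riccati equation. For Gaussian innovations, Theorem \ref{thm:gauss} turns this into a simple law. For $k\neq2$, the $k$th Hermite coefficient of a component's NIC is passed on with the factor
\[
 (\text{variance share of the component})\times(\text{correlation of its shock with the sum})^k ,
\]
and the quadratic coefficient receives an additional nonnegative term. The theorem also shows that $n=o(\eps^{-2})$ observations cannot distinguish the sum from the corresponding strong GARCH process, that is, one with iid Gaussian innovations. This horizon is sharp outside a degenerate case. It is much longer than the horizon $\eps^{-1}$ beyond which the NIC can be estimated.\smallskip

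We then show that the quasi maximum likelihood estimator (QMLE) of the TS-AGARCH converges to the minimizers of an explicit criterion when $n\eps\to\infty$ (Theorem \ref{thm:qmle}). In a Gaussian market model, Theorem \ref{thm:market} describes the interior minimizers. The tilt has the sign predicted by \eqref{eq:rule} for every $0<|\rho|<1$. However, for a market with positive location and tilt, the ratio of tilt to location is of order $\rho^2$ as $\rho\to0$, whereas \eqref{eq:rule} makes it constant. With independent symmetric GARCH noise the location is of order $\rho^3$. It is of order $\rho$ when the idiosyncratic volatility moves with that of the market. For independent symmetric GARCH noise, the failure of \eqref{eq:rule} does not depend on the persistent limit: Proposition \ref{prop:fixed} establishes it for fixed parameters and returns with six moments.\smallskip

The existing aggregation theory enlarges the GARCH class. Drost and Nijman (1993) and Nijman and Sentana (1996) obtain closure for weak GARCH processes, which restrict only linear projections of squared returns. Meddahi and Renault (2004) allow for leverage through a latent variance. Neither approach gives the conditional variance or the conditional law of the observed sum, and Komunjer (2001) finds that the QMLE need not estimate the weak GARCH parameters. For the market model, Bouchaud, Matacz and Potters (2001) observe from a moment calculation that the market's contribution to the leverage correlation of a stock is strongly damped. This anticipates the small order of our linear coefficient.

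The closest earlier work is the asymptotic filtering theory of Nelson and Foster (1994) and Nelson (1996). The form of the optimal update, a conditional expectation plus a multiple of the score, is due to them. They obtain it for near-diffusions by minimizing an asymptotic error variance within a class of ARCH filters. We compare the recursion with the exact conditional variance, with a rate, and this is what yields closure in total variation. Asymptotic optimality among all filters is known for linear state space models with independent non-Gaussian noises (Goggin 1992). In that model, Banerjee and Gurvich (2025) bound the relative excess mean squared error by $O(\sqrt\eps)$ in the scaling that corresponds to ours, using a smooth density for the state noise. In our model the state and observation noises are functions of the same shocks, the state noise need not have a density, and the relative excess is $O(\eps)$ outside the degenerate case. Hansen and Tong (2026) compare score-driven recursions with the Bayesian update under a Gaussian predictive law, an assumption that we do not make.\smallskip

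The proof of the main result never approximates the filtering distribution. We resample one past vector of shocks while keeping the observed return fixed. The acceptance probability of Barker (1965) then gives an exact orthogonality relation, in the manner of the exchangeable pairs of Stein (1986). A weighted sum of these relations equals the error of the recursion up to $O(\eps)$, because of the Riccati equation. Integration by parts plays a similar role in Picard's (1991) analysis of filters for diffusions. Resampling has the advantage that the NICs are never differentiated.

Section \ref{sec:model} introduces the model, and Section \ref{sec:nic} derives the NIC of the sum. Section \ref{sec:qmle} treats the QMLE, and Section \ref{sec:market} the market model. The proofs are collected in the Appendix.

\section{The aggregated process}\label{sec:model}
Let $\{Z_t:t\in\mathbb Z\}$ be iid copies of $Z=(Z_1,\dots,Z_d)$. The blocks $Z_j\in\mathbb R^{k_j}$ are independent, with mean zero and identity covariance. For constants $r_j>0$ and small $\eps>0$, consider
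\begin{equation}\label{eq:model}
 X_{j,t}=S_{j,t}^{1/2}Z_{j,t},\qquad S_{j,t+1}=(1-\eps r_j)S_{j,t}+\eps g_j(X_{j,t}),\qquad
 y_t=b^\top X_t=\sum_{j=1}^d b_j^\top X_{j,t}.
\end{equation}
If all $k_j=1$, then $y_t$ is a portfolio of $d$ GARCH(1,1) processes. Larger blocks allow several shocks to share one volatility. Only $y_t$ is observed. We write $\F_t=\sigma(X_i,S_{i+1}:i\le t)$ and $\Y_t=\sigma(y_i:i\le t)$, and we require $Z_t$ to be independent of $\F_{t-1}$.

Let $\nu=(\nu_1,\dots,\nu_d)^\top$ with $\nu_j=|b_j|^2$, normalized by $\sum_j\nu_j=1$. Put
\[
 v_t=\V[y_t\,|\,\F_{t-1}]=\nu^\top S_t,\qquad w=b^\top Z,\qquad g(x)=(g_1(x_1),\dots,g_d(x_d))^\top .
\]
The following conditions are in force throughout.
\begin{itemize}
\item[(A1)] Each $Z_j$ has all moments and a positive $C^2$ density $p_j$. The first and second derivatives of $\log p_j$ have polynomial growth.
\item[(A2)] The conditional law $\Pi(y,\cdot)$ of $Z$ given $w=y$ has a version such that $y\mapsto\int|x|^q\,\Pi(y,dx)$ has polynomial growth for every $q\geq1$.
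\item[(A3)] Each $g_j$ is measurable, $0<\inf g_j$ and $g_j(x)\le c(1+|x|^2)$. For some $c_0>0$,
\[
 (u-1)\big(\E[g_j(\sqrt u\,Z_j)]-r_ju\big)\le-c_0(u-1)^2,\qquad u>0 .
\]
\end{itemize}
Condition (A3) says that $S_{j,t}$ reverts to a long-run level, which equals one by the choice of units. In particular, $\E[g_j(Z_j)]=r_j$.

\subsection{Stochastic properties}
Write $\mathbf 1=(1,\dots,1)^\top$ and $\|U\|_q=\E[|U|^q]^{1/q}$.
\begin{lemma}\label{lem:stat}
\begin{itemize}
\item[(a)] For small $\eps$, \eqref{eq:model} has a stationary solution. For every $q\ge1$, the stationary solutions satisfy $\|S_t-\mathbf 1\|_q=O(\sqrt\eps)$.
\item[(b)] (A2) holds if the coordinates of $Z$ are independent, satisfy (A1), and have symmetric unimodal densities.
\item[(c)] Let $g_j$ be the curve \eqref{eq:ts} applied to a coordinate $z$ of $Z_j$, with $\omega>0$, $\alpha_1,\alpha_2\geq0$ and $\E[g_j(Z_j)]=r_j$. Then (A3) holds if $\E[(\alpha_1\I(z\ge0)+\alpha_2\I(z<0))z^2]<r_j$.
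\end{itemize}
\end{lemma}
The inequality in (c) is the condition of FV for a finite variance. From now on, we work with a stationary solution.

Let $p_S(x)=\prod_jS_j^{-k_j/2}p_j(S_j^{-1/2}x_j)$ be the density of $X_t$ given $S_t=S$. Let $\ell_S=\nabla_S\log p_S$ and $\ell=\ell_{\mathbf 1}$. The rate of mean reversion of component $j$ is $\eps\kappa_j$, where
\[
 \kappa_j=r_j-\E[g_j(Z_j)\ell_j(Z)]\ge c_0 .
\]
\begin{remark}
The scaling in \eqref{eq:model} is natural when the location is positive. For the curve \eqref{eq:ts} with Gaussian $z$, integration by parts gives $\kappa=\omega+\bar\alpha\gamma(\gamma+\lambda\E|z-\gamma|)$, where $\bar\alpha=(\alpha_1+\alpha_2)/2$. If $\gamma>0$ and $\lambda\ge0$, the ARCH coefficient $\eps\bar\alpha$ is therefore at most $\gamma^{-2}$ times the rate of mean reversion. In the diffusion limit of Nelson (1990), it is of the order of the square root of that rate. That limit thus excludes a fixed positive location.
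\end{remark}

\section{The news impact curve of the sum}\label{sec:nic}
Define the $\mathbb R^d$-valued functions
\[
 m(y)=\E[g(Z)\,|\,w=y]-\E[g(Z)],\qquad s(y)=\E[\ell(Z)\,|\,w=y].
\]
Here $m$ is the part of the volatility shock that the return reveals, and $s$ is the score of the return with respect to the variances. With $B=\mathrm{diag}(r_1,\dots,r_d)$, let
\[
 Q=\E\big[\V[g(Z)\,|\,w]\big],\quad C=\E\big[\mathrm{Cov}(g(Z),\ell(Z)\,|\,w)\big],\quad
 \mathcal I=\E[s(w)s(w)^\top],\quad F=B-C .
\]
None of these depends on $\eps$. Our main result is the following.

\begin{theorem}\label{thm:main}
Assume (A1)--(A3). The equation
\begin{equation}\label{eq:ric}
 FP+PF^\top+P\mathcal IP=Q
\end{equation}
has a unique positive semidefinite solution $P$, and the eigenvalues of $R=F+P\mathcal I$ have positive real parts. Put $\eta=\nu^\top P\nu$ and
\[
 G(y)=m(y)+P\,s(y).
\]
Let $h_t=1+\nu^\top H_t$, where $H_t$ is the stationary solution of
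\begin{equation}\label{eq:H}
 H_{t+1}=(I-\eps R)H_t+\eps\,G(y_t).
\end{equation}
Then, as $\eps\to0$, for every $q\ge1$,
\[
 \big\|\V[y_t\,|\,\Y_{t-1}]-h_t\big\|_q=O(\eps),\qquad \E[(v_t-h_t)^2]=\eps\eta+O(\eps^{3/2}).
\]
Moreover, $\eta>0$ unless $\nu^\top g(Z)$ is almost surely a function of $w$.
\end{theorem}
We call $\nu^\top G$ the NIC of the sum, up to an additive constant. When $\eta>0$, the theorem shows that no function of past returns improves on the mean squared error of $h_t$ as a forecast of $v_t$ by more than a factor $1-O(\eps)$.

We now specialize to Gaussian $Z$. Let $\He_k$ be the Hermite polynomials, with $\He_1(y)=y$ and $\He_2(y)=y^2-1$. Suppose that $g_j$ depends only on the first coordinate $z_j$ of $Z_j$, and let $\rho_j=\E[z_jw]$. Write $g_j=\sum_{k\geq0}a_{j,k}\He_k$ and
\[
 \bar a_k=\sum_{j=1}^d\nu_j\,\rho_j^k\,a_{j,k},\qquad k\ge1 .
\]
Fix a floor $h_*\in(0,1)$ and let $\bar h_t=\max\{h_t,h_*\}$. Let $\P_n$ be the law of $\{y_t:t\le n\}$. Let $\mathbb Q_n$ be the law under which $\{y_t:t\le0\}$ has the same distribution and
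\begin{equation}\label{eq:strong}
 y_t=\bar h_t^{1/2}\,z_t,\qquad t=1,\dots,n,
\end{equation}
with $z_t$ iid $\mathrm N(0,1)$ and independent of the past. Thus $\mathbb Q_n$ is a strong GARCH model. The floor serves only to keep its variance positive.

\begin{theorem}\label{thm:gauss}
Assume (A3) and the Gaussian setting just described.
\begin{itemize}
\item[(a)] The NIC of the sum is $\nu^\top G=\sum_{k\ge1}\bar a_k\He_k+\tfrac12\eta\,\He_2$.
\item[(b)] If $\kappa_1=\dots=\kappa_d=\kappa$, then $h_t$ follows the GARCH(1,1) recursion $h_{t+1}=(1-\eps r_y)h_t+\eps g_y(y_t)$, where $r_y>0$ and
\begin{align*}
 r_y^2&=\kappa^2+2\kappa\bar a_2+\frac12\Big(\sum_j\nu_j^2\,\V[g_j(Z_j)]-\sum_{k\ge1,\,k\ne2}k!\,\bar a_k^2\Big),\\
 g_y(y)&=\kappa+\bar a_1y+(r_y-\kappa)y^2+\sum_{k\ge3}\bar a_k\He_k(y).
\end{align*}
\item[(c)] For all $n$ and small $\eps$, the relative entropy satisfies $\mathrm{KL}(\P_n\,\|\,\mathbb Q_n)\le c\,n\eps^2$. As $\eps\to0$, the total variation distance between $\P_n$ and $\mathbb Q_n$ tends to $0$ if $n\eps^2\to0$. It tends to $1$ if $n\eps^2\to\infty$ and $\eta>0$.
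\end{itemize}
\end{theorem}
\begin{remark}
A single return moves $h_t$ by $O(\eps)$, so the curve is determined through its accumulated effect. In case (b), the identity \eqref{eq:excess} in the Appendix shows that every other GARCH(1,1) recursion with this scaling, unit level and a curve of polynomial growth misses $\V[y_t\,|\,\Y_{t-1}]$ by the exact order $\sqrt\eps$ in $L^2$.
\end{remark}

\section{Asymptotic properties of the QMLE}\label{sec:qmle}
We return to general innovations and fit a TS-AGARCH to $y_t$. Let $\theta=(\omega,\alpha_1,\alpha_2,\gamma,r)^\top$, let $f_\theta$ be the curve \eqref{eq:ts}, and define
\[
 \hat\sigma_{t+1}^2(\theta)=(1-\eps r)\hat\sigma_t^2(\theta)+\eps f_\theta(y_t).
\]
This is the model of FV with $\beta=1-\eps r$, and with the intercept and the slopes measured in units of $\eps$. The location and the tilt are not affected by these units. The parameter space $\Theta$ is a compact box with nonempty interior, on which $\omega,r>0$ and $\alpha_1,\alpha_2\ge0$. The recursion is started from a fixed positive value at a time $-n_0\le-\eps^{-1}\log^2\eps$. The QMLE $\hat\theta_n$ minimizes
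\[
 \sum_{t=1}^n\Big(\log\hat\sigma_t^2(\theta)+\frac{y_t^2}{\hat\sigma_t^2(\theta)}\Big),\qquad\theta\in\Theta .
\]
Let $A=\mathrm{diag}(\kappa_j)$, $\Sigma=\mathrm{diag}(\V[g_j(Z_j)]/(2\kappa_j))$ and $\delta_\theta=\E[f_\theta(w)s(w)]$. Define
\begin{equation}\label{eq:M}
 \M(\theta)=\nu^\top\Sigma\nu+\frac{\V[f_\theta(w)]}{2r}
 -\Big(2\nu-\frac{\delta_\theta}r\Big)^{\!\top}(rI+A)^{-1}\big(\Sigma\delta_\theta+\E[f_\theta(w)m(w)]\big).
\end{equation}
We assume that $\Theta_1=\{\theta\in\Theta:\E[f_\theta(w)]=r\}$ is nonempty. These are the parameters with the correct long-run level. Let $\Theta^*$ be the set of minimizers of $\M$ on $\Theta_1$.

\begin{theorem}\label{thm:qmle}
Assume (A1)--(A3). If $\eps\to0$ and $n\eps\to\infty$, then the distance from $\hat\theta_n$ to $\Theta^*$ tends to zero in probability.
\end{theorem}
The theorem imposes no upper bound on $n$. It therefore also covers samples that are long enough to reveal that the fitted model is misspecified.

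\section{The location and the tilt in the market model}\label{sec:market}
Let $z_t$, $\tilde z_t$ and $z_t^u$ be independent iid $\mathrm N(0,1)$ sequences. The market return is $x_t=S_{1,t}^{1/2}z_t$. Its curve $g_1$ has the form \eqref{eq:ts} and satisfies the conditions of Lemma \ref{lem:stat}(c), with intercept $\omega_\mk$, mean slope $\bar\alpha_\mk>0$, location $\gamma_\mk$ and tilt $\lambda_\mk$. The noise $u_t=S_{2,t}^{1/2}z^u_t$ is a symmetric GARCH(1,1) process with $g_2(x)=\kappa_2+\alpha_ux^2$ and $\alpha_u\ge0$. The asset return is
\begin{equation}\label{eq:market}
 y_t=\rho\,x_t+(\nu_1-\rho^2)^{1/2}S_{1,t}^{1/2}\tilde z_t+\nu_2^{1/2}u_t,\qquad \rho^2\le\nu_1\le1,\quad\nu_2=1-\nu_1 .
\end{equation}
This is \eqref{eq:model} with $Z_1=(z,\tilde z)$ and $Z_2=z^u$. The correlation of $y_t$ and $x_t$ tends to $\rho$ as $\eps\to0$, and $\nu_1$ is the share of the asset's variance that moves with the market variance. There are two polar cases:
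\begin{itemize}
\item \emph{independent noise}, $\nu_1=\rho^2$, which is the market model of FV with symmetric noise;
\item \emph{common volatility}, $\nu_1=1$, where the idiosyncratic part has the volatility of the market.
\end{itemize}
For $\theta^*\in\Theta^*$, let $\bar\alpha^*$, $\gamma^*$ and $\lambda^*$ denote its mean slope, location and tilt. Define
\[
 c_\gamma=\gamma_\mk+\lambda_\mk\,\E|z-\gamma_\mk|,\qquad c_\lambda=\frac{4\,\lambda_\mk}{9\pi-24}\,e^{-\gamma_\mk^2/2}.
\]

\begin{theorem}\label{thm:market}
Consider \eqref{eq:market} with $0<|\rho|<1$.
\begin{itemize}
\item[(a)] If $\theta^*\in\Theta^*$ is an interior point of $\Theta$, then $\mathrm{sgn}(\lambda^*)=\mathrm{sgn}(\rho\lambda_\mk)$.
\item[(b)] Let $\rho\to0$, where $\nu_1$ may depend on $\rho$. If $\theta^*\in\Theta^*$ stays in a compact subset of the interior of $\Theta$, then
\begin{equation}\label{eq:laws}
 \gamma^*=\tau\,\nu_1\,\rho\,\big(c_\gamma+O(\rho^2)\big),\qquad \lambda^*=\tau\,\nu_1\,\rho^3\big(c_\lambda+o(1)\big),
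\end{equation}
where the common factor $\tau>0$, given in \eqref{eq:tilt}, is bounded away from zero and infinity.
\item[(c)] For independent noise with $\alpha_u>0$, let $\kappa=\kappa_2$ and $\alpha_0=\alpha_u$. For common volatility, let $\kappa=\kappa_1$ and $\alpha_0=(\kappa^2+\V[g_1(z)]/2)^{1/2}-\kappa$. In either case, if $\theta_0=(\kappa,\alpha_0,\alpha_0,0,\kappa+\alpha_0)^\top$ is an interior point of $\Theta$, then $\Theta^*$ shrinks to $\theta_0$ as $\rho\to0$, so that (b) applies.
\item[(d)] If $\lambda_\mk=0$ and $\kappa_1=\kappa_2=\kappa$, then $g_y(y)=\omega_y+\alpha_y(y-\gamma_y)^2$, where $\omega_y=\kappa-\alpha_y\gamma_y^2>0$, $\alpha_y>0$ and
\begin{align*}
 \gamma_y&=\frac{\nu_1\bar\alpha_\mk}{\alpha_y}\,\rho\,\gamma_\mk,\\
 (\kappa+\alpha_y)^2&=\kappa^2+2\kappa(\nu_1\rho^2\bar\alpha_\mk+\nu_2^2\alpha_u)+\nu_1^2\bar\alpha_\mk^2\big(1+2\gamma_\mk^2(1-\rho^2)\big)+\nu_2^2\alpha_u^2 .
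\end{align*}
If $(\omega_y,\alpha_y,\alpha_y,\gamma_y,\kappa+\alpha_y)^\top$ lies in $\Theta$, it is the only point of $\Theta^*$.
\end{itemize}
\end{theorem}

\begin{remark}
Let $\gamma_\mk,\lambda_\mk>0$, as in the index estimates of FV. In the setting of (b),
\[
 \lambda^*/\gamma^*=(c_\lambda/c_\gamma+o(1))\,\rho^2 .
\]
The constant depends on the market alone. Hence the two parts of \eqref{eq:rule} cannot both hold, whatever the choice of $\nu_1$ and of the parameters of the noise. In the two cases of (c), the orders of $(\gamma^*,\lambda^*)$ are $(\rho^3,\rho^5)$ and $(\rho,\rho^3)$. A location of order $\rho$ requires $\nu_1$ to stay away from zero. In this setting, it is thus evidence that idiosyncratic volatility moves with the market, in line with the common volatility factor documented by Herskovic et al.\ (2016).
\end{remark}
\begin{remark}
Part (d) shows when the first half of \eqref{eq:rule} is right. Under common volatility it reduces to $(\kappa+\alpha_y)^2=(\kappa+\bar\alpha_\mk)^2-2(1-\rho^2)\bar\alpha_\mk\omega_\mk$. Thus $\gamma_y\to\rho\gamma_\mk$ as $\omega_\mk\to0$, for every $\rho$. In contrast, for independent iid noise ($\alpha_u=0$) and $\gamma_\mk\neq0$, the location diverges:
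\[
 \rho\,\gamma_y\to\frac{2\kappa\,\gamma_\mk}{2\kappa+\bar\alpha_\mk(1+2\gamma_\mk^2)},\qquad\rho\to0 .
\]
\end{remark}
\begin{remark}
Aggregation turns tilt into location. A GJR market with $\lambda_\mk>0$ has $c_\gamma=\lambda_\mk\sqrt{2/\pi}>0$, so in (b) an asset with small positive $\rho$ has $\gamma^*>0$. A positive estimated location therefore need not be present in any component.
\end{remark}

Our last result uses neither the limit $\eps\to0$ nor Gaussian innovations. It is stated in the parametrization $(\omega,\alpha_1,\alpha_2,\gamma,\beta)$ and the compact parameter space of FV.

\begin{proposition}\label{prop:fixed}
Let $\{u_t\}$ be a stationary symmetric GARCH(1,1) process that satisfies the conditions of Theorem 4.2(a) of FV. In particular, its parameter $\theta_u$ is an interior point, and its innovations have a continuous positive density. Let $\{x_t\}$ be stationary with mean zero and independent of $\{u_t\}$, and suppose that $\E[u_0^6+x_0^6]<\infty$. Let $\theta_b$ maximize the expected TS-AGARCH quasi log-likelihood of $y_t=bx_t+u_t$, $b\in\mathbb R$. Then $\theta_b-\theta_u=o(b)$ as $b\to0$. In particular, the location and the tilt of $\theta_b$ are $o(b)$, while the correlation with a nondegenerate market is of order $b$.
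\end{proposition}

These results concern the interpretation of the estimates of FV and do not dispute the estimates. Their data have moderate correlations, heavy tails and sizable variance fluctuations, and we make no claim about the numerical accuracy of \eqref{eq:laws} there.

\section*{References}
\begingroup\small\parindent0pt\parskip3pt
Banerjee, I. and I. Gurvich (2025). Goggin's corrected Kalman filter: Guarantees and filtering regimes. arXiv:2502.14053.

Barker, A. A. (1965). Monte Carlo calculations of the radial distribution functions for a proton-electron plasma. \emph{Australian Journal of Physics} 18.

Bouchaud, J.-P., A. Matacz and M. Potters (2001). The leverage effect in financial markets: Retarded volatility and market panic. arXiv:cond-mat/0101120.

Drost, F. C. and T. E. Nijman (1993). Temporal aggregation of GARCH processes. \emph{Econometrica} 61.

Engle, R. F. and V. K. Ng (1993). Measuring and testing the impact of news on volatility. \emph{Journal of Finance} 48.

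Frederiksen, J. F. and F. Vilandt (2026). Two-Slope A-GARCH: Quasi maximum likelihood estimation and empirical evidence. arXiv:2610.40047.

Goggin, E. M. (1992). Convergence of filters with applications to the Kalman--Bucy case. \emph{IEEE Transactions on Information Theory} 38.

Hansen, P. R. and C. Tong (2026). Tweedie's formula and score-driven updating. arXiv:2605.15902.

Herskovic, B., B. Kelly, H. Lustig and S. Van Nieuwerburgh (2016). The common factor in idiosyncratic volatility: Quantitative asset pricing implications. \emph{Journal of Financial Economics} 119.

Karlin, S. and W. J. Studden (1966). \emph{Tchebycheff Systems}. Interscience.

Komunjer, I. (2001). Consistent estimation for aggregated GARCH processes. Discussion paper, University of California, San Diego.

Ku\v cera, V. (1972). A contribution to matrix quadratic equations. \emph{IEEE Transactions on Automatic Control} 17.

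Meddahi, N. and E. Renault (2004). Temporal aggregation of volatility models. \emph{Journal of Econometrics} 119.

Nelson, D. B. (1990). ARCH models as diffusion approximations. \emph{Journal of Econometrics} 45.

Nelson, D. B. (1996). Asymptotic filtering theory for multivariate ARCH models. \emph{Journal of Econometrics} 71.

Nelson, D. B. and D. P. Foster (1994). Asymptotic filtering theory for univariate ARCH models. \emph{Econometrica} 62.

Nijman, T. and E. Sentana (1996). Marginalization and contemporaneous aggregation in multivariate GARCH processes. \emph{Journal of Econometrics} 71.

Picard, J. (1991). Efficiency of the extended Kalman filter for nonlinear systems with small noise. \emph{SIAM Journal on Applied Mathematics} 51.

Stein, C. (1986). \emph{Approximate Computation of Expectations}. Institute of Mathematical Statistics.
\par\endgroup

\appendix
\section{Appendix}
We write $U=O_*(a)$ if for every $q\ge1$ there are $c_q,\eps_q>0$ such that $\|U\|_q\le c_qa$ for $\eps\le\eps_q$, uniformly in all time indices and in $\theta$. By H\"older's inequality, $O_*(a)O_*(a')=O_*(aa')$. Conditional expectations preserve these orders. The letter $c$ denotes a positive constant that may change from line to line.

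Let $\Delta_t=S_t-\mathbf 1$, $D=I-\eps B$ and $\mathcal S=\prod_j[\inf g_j/r_j,\infty)$. The set $\mathcal S$ is convex, contains $\mathbf 1$, and is mapped into itself by $S\mapsto DS+\eps g(x)$ for every $x$. By (A1),
\begin{equation}\label{eq:smooth}
 \sup_{S\in\mathcal S}\big(|\ell_S(x)|+|\nabla_S\ell_S(x)|\big)\le c(1+|x|)^c .
\end{equation}

\subsection{Proofs of stochastic properties}
\noindent\textbf{Proof of Lemma \ref{lem:stat}:} (a) Fix a component, and let $x=S_{j,t}-1$ be given. The next value is $x+\eps U$, where $x\,\E[U]\le-c_0x^2$ and $\|U\|_q\le c(1+|x|)$ by (A3). For $k\in\mathbb N$, the binomial formula gives
\[
 \E[(x+\eps U)^{2k}]\le(1-2kc_0\eps)x^{2k}+c\sum_{i=2}^{2k}\eps^i\big(|x|^{2k-i}+x^{2k}\big).
\]
For $i\ge2$ and any $\delta>0$, Young's inequality gives $\eps^i|x|^{2k-i}\le\eps\,\eps^{i/2}|x|^{2k-i}\le\eps(\delta x^{2k}+c_\delta\eps^k)$. Hence, for small $\eps$,
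\begin{equation}\label{eq:drift}
 \E[(x+\eps U)^{2k}]\le(1-c_0\eps)x^{2k}+c\,\eps^{k+1}.
\end{equation}
The chain $\{S_t\}$ on $\mathcal S$ is Feller, because $S\mapsto p_S$ is continuous in $L^1$. Together with \eqref{eq:drift}, the Krylov--Bogolyubov theorem gives an invariant law. Every stationary solution lies in $\mathcal S$, as one sees by iterating the recursion. Iterating \eqref{eq:drift} and using stationarity, Jensen's inequality and bounded convergence gives $\E[\min\{\Delta_{j,t}^{2k},L\}]\le c\eps^k$ for every $L>0$. Now let $L\to\infty$.

(b) Write $w=\xi+\xi'$, where $\xi$ is the contribution of one coordinate of $Z$. The bound for this coordinate is immediate if $\xi$ or $\xi'$ is zero. Otherwise, $\xi'$ has a positive symmetric unimodal density $p$, as this class is closed under convolution. We have $p(y-\xi)\le p(|y|+1)$ if $|\xi|>2|y|+1$, and $p(y-\xi)\ge p(|y|+1)$ if $|\xi|\le1$. Therefore
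\[
 \E[|\xi|^q\,|\,w=y]=\frac{\E[|\xi|^qp(y-\xi)]}{\E[p(y-\xi)]}\le(2|y|+1)^q+\frac{\E|\xi|^q}{\P(|\xi|\le1)} .
\]

(c) The square root of \eqref{eq:ts} is convex, and hence so is $N(\sigma)=\E[g_j(\sigma Z_j)]^{1/2}$. Its slope is at most its limiting slope $N_\infty$, and $N_\infty<\sqrt{r_j}$ by assumption. As $N(1)=\sqrt{r_j}$,
\[
 (\sigma-1)\big(N(\sigma)-\sqrt{r_j}\,\sigma\big)\le-(\sqrt{r_j}-N_\infty)(\sigma-1)^2 .
\]
Multiply by $(\sigma+1)(N(\sigma)+\sqrt{r_j}\sigma)\ge\sqrt\omega\,(\sigma+1)^2$ and put $u=\sigma^2$.\hfill$\square$

\begin{lemma}\label{lem:sums}
\begin{itemize}
\item[(i)] If $\psi$ is measurable with polynomial growth, then
\[
 \E[\psi(X_t)\,|\,\F_{t-1}]=\E[\psi(Z)]+\E[\psi(Z)\ell(Z)^\top]\Delta_t+O_*(\eps),
\]
with constants that depend on $\psi$ only through its growth bound. Moreover, $\ell_t:=\ell_{S_t}(X_t)$ is a martingale difference, and $\ell_t-\ell(X_t)=O_*(\sqrt\eps)$.
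\item[(ii)] Let $\Xi_i$ be deterministic linear maps with $|\Xi_i|\le c\eps e^{-\eps i/c}$. Let $U_t=O_*(a)$ be adapted, with $\E[U_t\,|\,\F_{t-1}]=O_*(a\sqrt\eps)$. Then $\sum_{i\ge0}\Xi_iU_{t-i}$ and $\sum_{i\ge0}\Xi_iU_{t+i}$ are $O_*(a\sqrt\eps)$.
\end{itemize}
\end{lemma}
\noindent\textbf{Proof:} We have $\nabla_Sp_S=\ell_Sp_S$ and $\nabla_S^2p_S=(\nabla_S\ell_S+\ell_S\ell_S^\top)p_S$. By \eqref{eq:smooth}, $\int|\psi|\,|\nabla_S^2p_S|\,dx$ is bounded on $\mathcal S$ by a polynomial in $S$. Taylor's formula for $p_S$, Fubini's theorem and Lemma \ref{lem:stat}(a) give the expansion. The same expansion around any $S$, with $\psi=1$, gives $\int\ell_Sp_S=0$. The last claim of (i) follows from \eqref{eq:smooth}.

In (ii), the conditional means contribute $O_*(a\sqrt\eps)$, because $\sum_i|\Xi_i|\le c$. By the inequalities of Burkholder and Minkowski, the martingale part is $O_*\big(a(\sum_i|\Xi_i|^2)^{1/2}\big)=O_*(a\sqrt\eps)$.\hfill$\square$

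\begin{lemma}\label{lem:quad}
Let the eigenvalues of $\bar A$ have positive real parts, and let $\psi$ have polynomial growth and $\E[\psi(Z)]=0$. Suppose that $U_t=O_*(\sqrt\eps)$ is stationary and $\F_{t-1}$-measurable, and that
\[
 U_{t+1}=(I-\eps\bar A)U_t+\eps\big(\psi(X_t)-\E[\psi(Z)\ell(Z)^\top]\Delta_t\big).
\]
Let $W$ solve $\bar AW+W\bar A^\top=\V[\psi(Z)]$. Then $\E[U_tU_t^\top]=\eps W+O(\eps^{3/2})$. If $\eps\to0$ and $n\eps\to\infty$, then, in probability,
\[
 \frac1{n\sqrt\eps}\sum_{t=1}^nU_t\to0,\qquad\frac1{n\eps}\sum_{t=1}^nU_tU_t^\top\to W .
\]
\end{lemma}
\noindent\textbf{Proof:} Let $\xi_t=\psi(X_t)-\E[\psi(X_t)\,|\,\F_{t-1}]$. By Lemma \ref{lem:sums}(i), $\E[\xi_t\xi_t^\top\,|\,\F_{t-1}]=\V[\psi(Z)]+O_*(\sqrt\eps)$ and
\begin{align*}
 U_{t+1}-U_t&=-\eps\bar AU_t+\eps\xi_t+O_*(\eps^2),\\
 U_{t+1}U_{t+1}^\top-U_tU_t^\top&=-\eps(\bar AU_tU_t^\top+U_tU_t^\top\bar A^\top)+\eps(\xi_tU_t^\top+U_t\xi_t^\top)+\eps^2\xi_t\xi_t^\top+O_*(\eps^{5/2}).
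\end{align*}
The map $W\mapsto\bar AW+W\bar A^\top$ is invertible, so taking expectations in the second line proves the first claim. Next, sum the two lines over $t$, and divide by $n\eps^{3/2}$ and $n\eps^2$, respectively. The left-hand sides telescope to $O_*((n\eps)^{-1})$. The martingale terms are $O_*((n\eps)^{-1/2})$, and the remainders are $O_*(\sqrt\eps)$. This proves the two limits.\hfill$\square$

\subsection{Proofs of the aggregation theorems}
\noindent\textbf{Proof of Theorem \ref{thm:main}:} The proof has five steps.\smallskip

\emph{Step 1: the Riccati equation.} We use the following standard result (see Ku\v cera 1972). If $(-F,Q^{1/2})$ is stabilizable and $(\mathcal I^{1/2},-F)$ is detectable, then \eqref{eq:ric} has a unique positive semidefinite solution, and $-F-P\mathcal I$ is stable. The two conditions require that an eigenvalue of $F$ has positive real part whenever it has a left eigenvector $x^*$ with $x^*Q=0$, or a right eigenvector $x$ with $\mathcal Ix=0$.

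If $x^*Q=0$, then $x^*g(Z)$ is a function of $w$. Hence $x^*C=0$ and $x^*F=x^*B$, so the eigenvalue is one of the $r_j$. As the blocks are independent, $\E[g(Z)\ell(Z)^\top]=B-A$ with $A=\mathrm{diag}(\kappa_j)$. Therefore
\begin{equation}\label{eq:F}
 F=A+\E[m(w)s(w)^\top].
\end{equation}
If $\mathcal Ix=0$, then $s(w)^\top x=0$ and $Fx=Ax$, so the eigenvalue is one of the $\kappa_j$. This verifies both conditions. If $\eta=0$, then $P\nu=0$, and \eqref{eq:ric} gives $\nu^\top Q\nu=0$. This proves the last claim of the theorem.

Put $\Phi=I-\eps R$. For small $\eps$ we have $|\Phi^i|\le ce^{-\eps i/c}$. Thus $H_t=\eps\sum_{i\ge0}\Phi^iG(y_{t-1-i})$ is well defined and $\Y_{t-1}$-measurable. By (A2), $G$ has polynomial growth. As $\E[G(w)]=0$, Lemma \ref{lem:sums} gives $H_t=O_*(\sqrt\eps)$.\smallskip

\emph{Step 2: the error.} Let $\psi=g+P\ell$. For $k\in\{g,\ell\}$, define
\begin{align*}
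 \varphi(x)&=\int\big(\psi(x)-\psi(x')\big)\,\Pi(b^\top x,dx'),\\
 \Gamma_k(x)&=\frac12\int\big(\psi(x)-\psi(x')\big)\big(k(x)-k(x')\big)^\top\,\Pi(b^\top x,dx').
\end{align*}
These functions have polynomial growth, and $N_k:=\E[\Gamma_k(Z)]=\E[\mathrm{Cov}(\psi(Z),k(Z)\,|\,w)]$. With $J=\E[\ell(Z)\ell(Z)^\top]$, this gives $N_g=Q+PC^\top$ and $N_\ell=C+P(J-\mathcal I)$. The definition of $R$ and \eqref{eq:ric} now yield
\begin{equation}\label{eq:alg}
 R-B=PJ-N_\ell,\qquad RP+PB=N_g .
\end{equation}
Let $e_t=\Delta_t-H_t$. We have $\Delta_{t+1}=D\Delta_t+\eps(g(X_t)-\E[g(Z)])$ and $g(x)-\E[g(Z)]-G(b^\top x)=\varphi(x)-P\ell(x)$. Hence
\begin{equation}\label{eq:err}
 e_{t+1}=\Phi e_t+\eps\big(\varphi(X_t)-P\ell(X_t)+(PJ-N_\ell)\Delta_t\big).
\end{equation}
By Lemma \ref{lem:sums}(i), both $(\Gamma_\ell(X_t)-N_\ell)\Delta_t$ and $\ell(X_t)-J\Delta_t-\ell_t$ are $O_*(\sqrt\eps)$, with conditional means $O_*(\eps)$. For any $T$, Lemma \ref{lem:sums}(ii) therefore gives
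\begin{equation}\label{eq:eT}
 e_T=\eps\sum_{i<T}\Phi^{T-1-i}\big(\varphi(X_i)-\Gamma_\ell(X_i)\Delta_i-P\ell_i\big)+O_*(\eps).
\end{equation}

\emph{Step 3: resampling one shock.} Fix $i<T$, and let
\[
 \Lambda_i=\eps\sum_{i<t<T}D^{t-1-i}\ell_t=O_*(\sqrt\eps).
\]
We show that, uniformly in $i<T$,
\begin{equation}\label{eq:key}
 \E\big[\varphi(X_i)-\Gamma_\ell(X_i)\Delta_i-\Gamma_g(X_i)\Lambda_i\,\big|\,\Y_{T-1}\big]=O_*(\eps).
\end{equation}
Given the whole path, draw $X'$ from $\Pi(y_i,\cdot)$. Then $X'=O_*(1)$ by (A2). The measure $\mu(dx,dx')=p_{\mathbf 1}(x)\,dx\,\Pi(b^\top x,dx')$ is symmetric in $(x,x')$, and it is carried by $\{b^\top x=b^\top x'\}$. Given $\F_{i-1}$, the vector $(X_i,X',X_{i+1},\dots,X_{T-1})$ has the density
\[
 \mathcal D(x_i)=\frac{p_{S_i}(x_i)}{p_{\mathbf 1}(x_i)}\prod_{i<t<T}p_{S_t}(x_t)
\]
with respect to the product of $\mu$ and Lebesgue measure. Here $S_t$ is computed from $S_i,x_i,\dots,x_{t-1}$ by the recursion, and the notation suppresses $x_{i+1},\dots,x_{T-1}$.

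Let $L=\mathcal D(X')/\mathcal D(X_i)$. The product $\mathcal D(x_i)L/(1+L)=\mathcal D(x_i)\mathcal D(x')/(\mathcal D(x_i)+\mathcal D(x'))$ is symmetric in $(x_i,x')$. Exchanging $x_i$ and $x'$ changes the sign of $\psi(x_i)-\psi(x')$ and leaves every $y_t$, $t<T$, unchanged. This gives the exact identity
\begin{equation}\label{eq:barker}
 \E\Big[\big(\psi(X_i)-\psi(X')\big)\frac{2L}{1+L}\,\Big|\,\Y_{T-1}\Big]=0 .
\end{equation}
When $X_i$ is replaced by $X'$ and the other $X_t$ are kept fixed, $S_t$ becomes
\[
 S_t'=S_t-\eps D^{t-1-i}\big(g(X_i)-g(X')\big)\in\mathcal S,\qquad t>i .
\]
Expand $\log p_{S'_t}$ around $S_t$, and $\log p_{S_i}$ around $\mathbf 1$. By \eqref{eq:smooth}, the remainders add up to $O_*(\eps)+\sum_{t>i}\eps^2|D^{t-1-i}|^2O_*(1)=O_*(\eps)$. Hence
\[
 \log L=-\big(\ell(X_i)-\ell(X')\big)^\top\Delta_i-\big(g(X_i)-g(X')\big)^\top\Lambda_i+O_*(\eps).
\]
In particular, $\log L=O_*(\sqrt\eps)$. Since $2L/(1+L)=1+\tanh(\frac12\log L)$ and $|\tanh u-u|\le u^2$, we get $2L/(1+L)=1+\frac12\log L+O_*(\eps)$. Inserting this into \eqref{eq:barker} and integrating over $X'$ proves \eqref{eq:key}.\smallskip

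\emph{Step 4: summation.} Multiply \eqref{eq:key} by $\eps\Phi^{T-1-i}$, sum over $i<T$, and use \eqref{eq:eT}. Changing the order of summation in the term with $\Lambda_i$ gives
\begin{equation}\label{eq:last}
 \E[e_T\,|\,\Y_{T-1}]=\E\Big[\eps\sum_{t<T}\Phi^{T-1-t}(\Phi P_t-P)\ell_t\,\Big|\,\Y_{T-1}\Big]+O_*(\eps),
\end{equation}
where $P_t=\eps\sum_{k\ge0}\Phi^k\Gamma_g(X_{t-1-k})D^k$. All series converge absolutely in $L^1$.

By Lemma \ref{lem:sums}, $P_t=\bar P+O_*(\sqrt\eps)$, where $\bar P=\eps\sum_{k\geq0}\Phi^kN_gD^k$. By \eqref{eq:alg}, $P-\Phi PD=\eps N_g-\eps^2RPB$. Iterating this identity gives $P=\bar P+O(\eps)$. Hence $\Phi P_t-P=O_*(\sqrt\eps)$. As $P_t$ is $\F_{t-1}$-measurable, $(\Phi P_t-P)\ell_t$ is a martingale difference of order $O_*(\sqrt\eps)$. By Lemma \ref{lem:sums}(ii), the sum in \eqref{eq:last} is $O_*(\eps)$. We conclude that
\[
 \V[y_T\,|\,\Y_{T-1}]-h_T=\nu^\top\E[e_T\,|\,\Y_{T-1}]=O_*(\eps).
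\]

\emph{Step 5: the error variance.} The function $\varphi-P\ell$ has mean zero at $Z$, covariance $N_\ell-PJ$ with $\ell$, and variance $Q+P\mathcal IP=RP+PR^\top$. Thus Lemma \ref{lem:quad} applies to \eqref{eq:err} with $\bar A=R$ and $W=P$. As $v_t-h_t=\nu^\top e_t$, the proof is complete.\hfill$\square$\bigskip

\noindent\textbf{Proof of Theorem \ref{thm:gauss}:} Conditions (A1) and (A2) hold for Gaussian $Z$.

(a) Here $\ell_j(Z)=(|Z_j|^2-k_j)/2$, so that $s=\nu\He_2/2$ and $\mathcal I=\nu\nu^\top/2$. Mehler's formula $\E[\He_k(z_j)\,|\,w]=\rho_j^k\He_k(w)$ gives $\nu^\top m=\sum_{k\ge1}\bar a_k\He_k$.

(b) By \eqref{eq:F}, $\nu^\top F=(\kappa+\bar a_2)\nu^\top$. Hence $\nu^\top R=r_y\nu^\top$ with $r_y=\kappa+\bar a_2+\eta/2$, which is positive because it is an eigenvalue of $R$. Multiplying \eqref{eq:H} by $\nu^\top$ gives the recursion with $g_y=r_y+\nu^\top G$. Multiplying \eqref{eq:ric} by $\nu^\top$ and $\nu$ gives
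\begin{equation}\label{eq:scalar}
 2(\kappa+\bar a_2)\eta+\tfrac12\eta^2=\nu^\top Q\nu=\sum_j\nu_j^2\,\V[g_j(Z_j)]-\sum_{k\ge1}k!\,\bar a_k^2 .
\end{equation}
Thus $r_y^2=(\kappa+\bar a_2)^2+\nu^\top Q\nu/2$, which is the stated formula.

(c) Let $\zeta_t=v_t/\bar h_t-1$. Since $|\bar h_t-h_t|\le c(h_t-1)^2=O_*(\eps)$, Theorem \ref{thm:main} and its proof give
\[
 \zeta_t=\nu^\top e_t+O_*(\eps)=O_*(\sqrt\eps),\qquad\E[\zeta_t\,|\,\Y_{t-1}]=O_*(\eps).
\]
Given $\Y_{t-1}$, the law of $y_t/\bar h_t^{1/2}$ is $\mathrm N(0,1)$ under $\mathbb Q_n$, and a mixture of the laws $\mathrm N(0,1+\zeta_t)$ under $\P_n$. Split the mixture according to the event $E=\{|\zeta_t|\le1/2\}$, and use the convexity of relative entropy.

Let $\mathcal K(x)=x-1-\log x$. The part on $E^c$ contributes at most $\frac12\E[\I(E^c)\mathcal K(1+\zeta_t)\,|\,\Y_{t-1}]$. This is $O_*(\eps^2)$, because $\I(E^c)\le16\zeta_t^4$ and $\mathcal K(1+\zeta_t)=O_*(1)$.

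For the part on $E$, let $\zeta,\zeta'$ be independent draws from the law of $\zeta_t$ given $\Y_{t-1}$ and $E$. The relative entropy of this mixture is at most its $\chi^2$-divergence. By a Gaussian integral, the latter equals
\[
 \E[(1-\zeta\zeta')^{-1/2}]-1\le\tfrac12\E[\zeta]^2+\E[\zeta^2]^2 .
\]
If $\P(E\,|\,\Y_{t-1})\ge1/2$, this is at most $c\big(\E[\zeta_t\,|\,\Y_{t-1}]^2+\E[\zeta_t^4\,|\,\Y_{t-1}]\big)$, since $|\zeta_t|\I(E^c)\le2\zeta_t^2$. Otherwise $\E[\zeta_t^4\,|\,\Y_{t-1}]\ge1/32$, and the same bound holds. Each observation thus contributes $O(\eps^2)$. The chain rule and Pinsker's inequality give the first two claims.

For the last claim, let $T_n=(n\eps)^{-1}\sum_{t=1}^n\He_4(y_t/\bar h_t^{1/2})$, and let $n\eps^2\to\infty$. Under $\mathbb Q_n$, $T_n$ has mean zero and variance $24/(n\eps^2)\to0$. Under $\P_n$, the $t$th summand has a bounded second moment and conditional mean $3\zeta_t^2$ given $\F_{t-1}$. By Step 5 above and Lemma \ref{lem:quad}, $T_n\to3\eta$ in probability. The event $\{T_n>\eta\}$ separates the two laws.\hfill$\square$

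\subsection{Proof of the limit of the QMLE}
\noindent\textbf{Proof of Theorem \ref{thm:qmle}:} Let $f_\theta^\circ=f_\theta-\E[f_\theta(w)]$ and $\mu_\theta=\E[f_\theta(w)]/r$. The stationary version of the fitted variance is
\[
 \sigma_t^2(\theta)=\mu_\theta+V_t(\theta),\qquad V_t(\theta)=\eps\sum_{i\ge0}(1-\eps r)^if_\theta^\circ(y_{t-1-i}).
\]
It is $C^1$ in $\theta$. Like $\hat\sigma_t^2(\theta)$ and $v_t$, it is bounded away from zero. The weights $\eps(1-\eps r)^i$ and their derivatives in $r$ satisfy the bound in Lemma \ref{lem:sums}(ii). Hence $V_t(\theta)$ and $\nabla V_t(\theta)$ are $O_*(\sqrt\eps)$.

For $q>5$, the Sobolev space $W^{1,q}(\Theta)$ embeds compactly in $C(\Theta)$. In particular, $\sup_\theta|V_t(\theta)|=O_*(\sqrt\eps)$. By the choice of $n_0$, $\sup_\theta|\hat\sigma_t^2(\theta)-\sigma_t^2(\theta)|=O_*(\eps^2)$ for $t\ge1$. Up to a uniform $o_p(1)$ term, $\hat\theta_n$ therefore minimizes
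\begin{equation}\label{eq:crit}
 \mathcal C_n(\theta)=\frac2{n\eps}\sum_{t=1}^n\mathcal K\Big(\frac{v_t}{\sigma_t^2(\theta)}\Big)
 +\frac2{n\eps}\sum_{t=1}^n(y_t^2-v_t)\Big(\frac1{\sigma_t^2(\theta)}-\frac1{v_t}\Big).
\end{equation}
Put $u_\theta=(\mu_\theta-1)/\sqrt\eps$ and $D_t(\theta)=(v_t-1-V_t(\theta))/\sqrt\eps$, so that $v_t-\sigma_t^2(\theta)=\sqrt\eps(D_t(\theta)-u_\theta)$.\smallskip

\emph{Step 1: the martingale term.} The variable $1/\sigma_t^2(\theta)-1/v_t-(1/\mu_\theta-1)$ and its gradient are $\F_{t-1}$-measurable and $O_*(\sqrt\eps)$. By Burkholder's inequality and the Sobolev embedding, the second term of \eqref{eq:crit} is $O_p((n\eps)^{-1/2})(1+|u_\theta|)$, uniformly in $\theta$.\smallskip

\emph{Step 2: the main term.} Apply Lemma \ref{lem:quad} with
\[
 U_t=\begin{pmatrix}\Delta_t\\V_t(\theta)\end{pmatrix},\qquad
 \psi(x)=\begin{pmatrix}g(x)-\E[g(Z)]\\f_\theta^\circ(b^\top x)\end{pmatrix},\qquad
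 \bar A=\begin{pmatrix}A&0\\-\delta_\theta^\top&r\end{pmatrix}.
\]
The blocks of $W$ are
\[
 W_{11}=\Sigma,\qquad W_{12}=(rI+A)^{-1}\big(\Sigma\delta_\theta+\E[f_\theta(w)m(w)]\big),\qquad
 W_{22}=\frac{\V[f_\theta(w)]+2\delta_\theta^\top W_{12}}{2r}.
\]
Hence $n^{-1}\sum_tD_t(\theta)\to0$ and $n^{-1}\sum_tD_t(\theta)^2\to\nu^\top\Sigma\nu-2\nu^\top W_{12}+W_{22}=\M(\theta)$ in probability. Both averages are bounded in probability in $W^{1,q}(\Theta)$, so the convergence is uniform in $\theta$. For $v,h$ bounded away from zero, $|2\mathcal K(v/h)-(v-h)^2|\le c(|v-1|+|h-1|)^3$. Together with Step 1, this gives, for every $L>0$,
\begin{equation}\label{eq:local}
 \sup_{\theta:|u_\theta|\le L}\big|\mathcal C_n(\theta)-\M(\theta)-u_\theta^2\big|=o_p(1).
\end{equation}

\emph{Step 3: localization.} Let $E_t=(|v_t-1|+\sup_\theta|V_t(\theta)|)/\sqrt\eps$. Its average $\bar E$ over $t=1,\dots,n$ is $O_p(1)$, and $E_t\le2\bar E$ for at least half of these $t$. With probability tending to one, $2\bar E\sqrt\eps\le1$. For such $t$, the variables $v_t$ and $\sigma_t^2(\theta)$ then lie in a fixed compact subset of $(0,\infty)$, on which $\mathcal K(v/h)\ge c(v-h)^2$. Thus, uniformly in $\theta$,
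\[
 \mathcal C_n(\theta)\ge c\,\max\{|u_\theta|-2\bar E,0\}^2-o_p(1)(1+|u_\theta|).
\]
At a point of $\Theta^*$, \eqref{eq:local} gives $\mathcal C_n=\min_{\Theta_1}\M+o_p(1)$. Hence $u_{\hat\theta_n}=O_p(1)$. It follows that $\mu_{\hat\theta_n}\to1$ in probability and, by \eqref{eq:local}, that $\M(\hat\theta_n)\le\min_{\Theta_1}\M+o_p(1)$. The theorem follows, as $\Theta$ is compact and $\mu_\theta$ and $\M$ are continuous.\hfill$\square$

\subsection{Proofs for the market model}
In this section $w\sim\mathrm N(0,1)$, $\langle f,\tilde f\rangle=\E[f(w)\tilde f(w)]$, and $\|\cdot\|$ is the corresponding norm. We write $x_\pm=\max\{\pm x,0\}$, and $\phi_a$ for the $\mathrm N(0,a)$ density. Let $a_\theta=\langle f_\theta,\He_2\rangle/2=\E[f_\theta''(w)]/2\geq0$. Then $\delta_\theta=a_\theta\nu$, and \eqref{eq:M} becomes
\begin{equation}\label{eq:MG}
 \M(\theta)=\nu^\top\Sigma\nu+\frac{\|f_\theta^\circ\|^2}{2r}-\Big(2-\frac{a_\theta}r\Big)\langle f_\theta^\circ,\Psi_r\rangle,\qquad
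 \Psi_r=\sum_j\frac{\nu_j\big(m_j+\frac12\nu_j\Sigma_{jj}\He_2\big)}{r+\kappa_j}.
\end{equation}
Suppose for the moment that all $\kappa_j$ equal $\kappa$, and let $G_0=\nu^\top G=g_y-r_y$. By \eqref{eq:scalar}, $\Sigma_0:=\|G_0\|^2/(2\kappa)=\nu^\top\Sigma\nu-\eta$. Hence $\Psi_r=(G_0+\frac12\Sigma_0\He_2)/(r+\kappa)$. With $\xi_\theta=(r-\kappa-a_\theta)/(r+\kappa)$, we obtain
\begin{equation}\label{eq:excess}
 \M(\theta)=\eta+\frac{\|(1+\xi_\theta)G_0-f_\theta^\circ\|^2}{2r}+\xi_\theta^2\,\Sigma_0 .
\end{equation}
To check this, expand the square and use $(1+\xi_\theta)(r+\kappa)=2r-a_\theta$ and $r(1-\xi_\theta)=a_\theta+\kappa(1+\xi_\theta)$. Neither this identity nor the calculation of $W$ above uses the two-slope form of $f_\theta$. If $G_0\neq0$, then $\M$ equals its lower bound $\eta$ at a point of $\Theta_1$ if and only if $f_\theta=g_y$ and $r=r_y$.\bigskip

\noindent\textbf{Proof of Theorem \ref{thm:market}:} We begin with (d) and (c).

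(d) The nonzero Hermite coefficients of positive order are $a_{1,1}=-2\bar\alpha_\mk\gamma_\mk$, $a_{1,2}=\bar\alpha_\mk$ and $a_{2,2}=\alpha_u$. Also $\rho_1=\rho$ and $\rho_2^2=\nu_2$. The formulas now follow from Theorem \ref{thm:gauss}(b), with $\alpha_y=r_y-\kappa$. Since $\alpha_y=\bar a_2+\eta/2\ge\nu_1\rho^2\bar\alpha_\mk>0$, we have $\alpha_y\gamma_y^2\le\bar\alpha_\mk\gamma_\mk^2=\kappa-\omega_\mk$. Thus $\omega_y>0$. The claim about $\Theta^*$ follows from \eqref{eq:excess}.

(c) In both cases, \eqref{eq:MG} is jointly continuous in $(\theta,\rho)$, also at $\rho=0$, and $\Theta_1$ does not depend on $\rho$. At $\rho=0$ only one component has positive weight, so \eqref{eq:excess} applies. By Theorem \ref{thm:gauss}(b), $g_y(y)=\kappa+\alpha_0y^2$ there. Hence $\theta_0$ is the unique minimizer at $\rho=0$, and the claim follows by compactness.

(a) Write $f=f_{\theta^*}$ and $a=a_{\theta^*}$, and let $r$ be the last coordinate of $\theta^*$. The criterion \eqref{eq:MG} does not depend on $\omega$. As $\theta^*$ is interior, we may vary $(\alpha_1,\alpha_2,\gamma)$ freely and adjust $\omega$ to remain in $\Theta_1$.

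First multiply both slopes by $x$. Up to a constant, $\M$ becomes
\[
 x^2\Big(\frac{\|f^\circ\|^2}{2r}+\frac ar\langle f,\Psi_r\rangle\Big)-2x\langle f,\Psi_r\rangle .
\]
This has a local minimum at $x=1$. Hence the bracket is nonnegative and equals $\langle f,\Psi_r\rangle$. It follows that $(r-a)\langle f,\Psi_r\rangle=\|f^\circ\|^2/2>0$, and so $a<r$. Therefore
\begin{equation}\label{eq:vartheta}
 \frac r{r+\kappa_1}<\vartheta:=\frac{2r-a}{r+\kappa_1}<2 .
\end{equation}
Next, the derivative of \eqref{eq:MG} with respect to the curve, in a direction $v$, is $\langle f^\circ-f^\dagger,v\rangle/r$, where $f^\dagger=(2r-a)\Psi_r-\frac12\langle f,\Psi_r\rangle\He_2$. Since $m_2$ is a multiple of $\He_2$, so is $f^\dagger-\vartheta\nu_1m_1$. The first order conditions read
\begin{equation}\label{eq:foc}
 \langle f^\circ-f^\dagger,v\rangle=0,\qquad v\in\mathcal V_{\theta^*},
\end{equation}
where $\mathcal V_\theta=\mathrm{span}\{1,(w-\gamma)_+^2,(w-\gamma)_-^2,f_\theta'(w)\}$. This space has dimension four. It therefore contains a unit vector $v$ that is orthogonal to $1$, $w$ and $w^2$. Put $K(x)=\langle(w-x)_-^2,v\rangle$.

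Up to a quadratic polynomial, $f$ equals $2\bar\alpha^*\lambda^*(w-\gamma^*)_-^2$. In the same way,
\[
 m_1(w)=\text{quadratic}+2\bar\alpha_\mk\lambda_\mk\int(\rho w+u-\gamma_\mk)_-^2\,\phi_{1-\rho^2}(u)\,du .
\]
Substitute $u=\gamma_\mk-\rho x$. If $\rho<0$, use also that $(w-x)_+^2=(w-x)^2-(w-x)_-^2$. For either sign of $\rho$, this gives $\langle m_1,v\rangle=2\bar\alpha_\mk\lambda_\mk\rho^3\int K(x)\phi_{1-\rho^2}(\gamma_\mk-\rho x)\,dx$. By Lemma \ref{lem:sign} below, $K$ does not change sign and $K(\gamma^*)\ne0$. Hence \eqref{eq:foc} yields
\begin{equation}\label{eq:tilt}
 \lambda^*=\tau\,\nu_1\,\rho^3\lambda_\mk\int\frac{K(x)}{K(\gamma^*)}\,\phi_{1-\rho^2}(\gamma_\mk-\rho x)\,dx,\qquad
 \tau=\frac{\vartheta\,\bar\alpha_\mk}{\bar\alpha^*},
\end{equation}
and the integral is positive. This proves (a).

(b) The bounds on $\tau$ follow from \eqref{eq:vartheta}. As $\theta$ ranges over a compact subset of the interior, the pairs $(\theta,v)$ above form a compact set, on which $K(\gamma)$ is continuous and nonzero. Hence $|K(\gamma^*)|\ge c$. We also have $K(x)=-\langle(w-x)_+^2,v\rangle$, so $|K(x)|\le\|(w-|x|)_+^2\|$, which is integrable in $x$. Thus \eqref{eq:tilt} gives $\lambda^*=O(\nu_1|\rho|^3)$.

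Now apply \eqref{eq:foc} to $f'(w)=2\bar\alpha^*\big(w-\gamma^*-\lambda^*|w-\gamma^*|\big)$. As $\|f^\circ-f^\dagger\|$ is bounded, this gives $\langle f^\circ-f^\dagger,w\rangle=O(|\lambda^*|)$. Gaussian integration by parts gives
\[
 \langle f^\circ,w\rangle=-2\bar\alpha^*\big(\gamma^*+\lambda^*\E|w-\gamma^*|\big),\qquad
 \langle f^\dagger,w\rangle=\vartheta\nu_1\rho\,\E[g_1'(z)]=-2\vartheta\nu_1\rho\,\bar\alpha_\mk c_\gamma .
\]
This proves the expansion of $\gamma^*$.

In particular, $\gamma^*\to0$ and $\lambda^*\to0$. Every limit point of $v$ thus lies in $\mathrm{span}\{1,w,w^2,w|w|\}$, and is a nonzero multiple of $v_0=w|w|-\E|w|^3\,w$. Recall that $\E|w|^3=2\sqrt{2/\pi}$ and $\E|w|^5=8\sqrt{2/\pi}$. The function $K$ that belongs to $v_0$ satisfies
\[
 K(0)=-\tfrac12\langle w|w|,v_0\rangle=-\tfrac12\big(3-8/\pi\big),\qquad
 \int K(x)\,dx=-\tfrac13\langle w^3,v_0\rangle=-\tfrac23\sqrt{2/\pi}.
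\]
By dominated convergence, the integral in \eqref{eq:tilt} tends to $\phi_1(\gamma_\mk)\int K(x)\,dx/K(0)=4e^{-\gamma_\mk^2/2}/(9\pi-24)$. This proves the expansion of $\lambda^*$.\hfill$\square$\bigskip

The next lemma is a sign-change argument of the kind used for Chebyshev systems (see Karlin and Studden 1966).
\begin{lemma}\label{lem:sign}
Let $\alpha_1,\alpha_2>0$, and let $v\in\mathcal V_\theta$ be nonzero and orthogonal to $1$, $w$ and $w^2$. Then $K(x)=\langle(w-x)_-^2,v\rangle$ does not change sign, and $K(\gamma)\ne0$.
\end{lemma}
\noindent\textbf{Proof:} The function $v$ is continuous, and $v'$ is affine on each side of $\gamma$. If $k$ is the coefficient of $f_\theta'$ in $v$, the one-sided limits of $v'$ at $\gamma$ are $2k\alpha_2$ and $2k\alpha_1$. They have the same sign or are both zero. Hence $v'$ has at most two sign changes, and $v$ has at most three.

We have $K'''=2v\phi_1$. By orthogonality, $K$, $K'$ and $K''$ vanish at $\pm\infty$. A nonzero $C^1$ function that vanishes at $\pm\infty$ has fewer sign changes than its derivative. Thus $K''$ has at most two sign changes, $K'$ at most one, and $K$ none.

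Suppose that $K(\gamma)=0$. If $K$ took nonzero values on both sides of $\gamma$, then $K'$ would have at least three sign changes. So $K$, and hence $v$, vanishes on one side of $\gamma$. Then $v$ is a multiple of $(w-\gamma)_+^2$ or of $(w-\gamma)_-^2$. As $\langle v,1\rangle=0$, it is zero, which is a contradiction.\hfill$\square$\bigskip

\noindent\textbf{Proof of Proposition \ref{prop:fixed}:} For a sequence $y=\{y_t:t\le0\}$, let $\sigma^2=\sigma^2(\theta;y)$ be the TS-AGARCH variance at time zero. The score contribution is
\[
 \mathsf s(\theta;y)=\tfrac12\big(y_0^2/\sigma^4-1/\sigma^2\big)\nabla_\theta\sigma^2 .
\]
We use two results of FV for the correctly specified case $b=0$. First, $\theta_u$ is the unique maximizer of the expected quasi log-likelihood (their Lemma A.2). Second,
\begin{equation}\label{eq:FVscore}
 \E[\mathsf s(\theta;u)]=-(\Omega+o(1))(\theta-\theta_u),\qquad\theta\to\theta_u,
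\end{equation}
with $\Omega$ positive definite (their Lemmas A.4, A.7 and A.8, with dominated convergence).

Choose $\bar\beta<1$ larger than every admissible $\beta$, and put $Y^2=1+\sum_{i\ge0}\bar\beta^i(u_{-i}^2+x_{-i}^2)$. Then $\E[Y^6]<\infty$. Along $y=u+bx$, $|b|\le1$, the variance $\sigma^2$ is bounded away from zero. Both $\sigma^2$ and $\nabla_\theta\sigma^2$ are bounded by $cY^2$ and are Lipschitz in $b$ with constant $cY^2$. The expected quasi log-likelihood is therefore jointly continuous in $(\theta,b)$ and differentiable in $\theta$. Hence $\theta_b\to\theta_u$, and $\E[\mathsf s(\theta_b;u+bx)]=0$ for small $b$.

Let $\partial_i\mathsf s$ be the partial derivative of $\mathsf s$ with respect to $y_{-i}$, taken from the right where $y_{-i}=\gamma$. The same bounds, applied term by term, give $\sum_i\sup_{\theta,|b|\le1}|\partial_i\mathsf s(\theta;u+bx)|\,|x_{-i}|\le cY^6$. Moreover,
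\[
 -\frac1b\,\E[\mathsf s(\theta_b;u)]=\int_0^1\sum_{i\ge0}\E\big[\partial_i\mathsf s(\theta_b;u+abx)\,x_{-i}\big]\,da .
\]
Almost surely no $u_{-i}$ equals zero, so each $\partial_i\mathsf s(\theta;u+bx)$ is continuous at $(\theta,b)=(\theta_u,0)$. By dominated convergence, the right-hand side tends to $\sum_i\E[\partial_i\mathsf s(\theta_u;u)\,x_{-i}]$. This is zero, because $x$ has mean zero and is independent of $u$. Hence $\E[\mathsf s(\theta_b;u)]=o(b)$, and \eqref{eq:FVscore} gives $\theta_b-\theta_u=o(b)$.\hfill$\square$

\end{document}
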